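\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Route Distribution on General Graphs:\\ What a Reward Guarantees in Every Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the route distribution game of Khoury, Abdallah, Krause and Crichigno, a destination pays a reward for each node that acquires its route, and nodes pass the route on at prices of their choice. They analyzed lines, trees and rings, and left general graphs open. We bound the reach of \emph{every} subgame-perfect equilibrium, randomized or not, on \emph{every} connected graph. Information is full, and each node takes its highest offer and moves once, in order of distance.

Suppose that the destination has one neighbor or may make unequal offers. Then rewards of $2^{O(n\log(n/\eps))}$ reach all $n$ nodes with probability at least $1-\eps$. For pure equilibria $n!$ suffices, which nearly matches the line. For fixed depth and $\eps$, quasi-polynomial rewards reach a $1-\eps$ fraction in expectation. Suppose instead that all neighbors get the same large reward. Then the fraction guaranteed on all graphs of depth $K$ is $\Theta(1/K)$, however large the reward is. Finally, on some graphs of depth $6$, a reward of $2^{\Omega(n^{1/3})}$ is needed to rule out equilibria that surely miss a node. On trees of fixed depth a polynomial reward is enough.
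\end{abstract}

\section{Introduction}
A prefix is reachable on the Internet because thousands of independent networks store and forward a route to it. The Border Gateway Protocol (BGP) does not pay them for this service. Khoury, Abdallah, Krause and Crichigno~\cite{khoury} proposed to pay for it through contracts between neighbors, without the central bank used in mechanisms such as~\cite{frs}. Their aim was to make global distribution the result of selfish pricing.

Whether this aim can be met depends on competition, which arises as soon as a node has two suppliers. The only competitive network analyzed in~\cite{khoury} is the ring, and it already may have no pure subgame-perfect equilibrium. That paper asks what happens on general networks, and it suggests that short distances might keep the rewards manageable. We address both questions from the position of an advertiser who cannot choose which equilibrium is played.

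\paragraph{The Distribution Model}
The advertiser $d$ promises each neighbor a payment per node that obtains the route through that neighbor. A node accepts its best offer, makes smaller offers to nodes farther from $d$, and keeps the difference on every resulting sale. In~\cite{khoury}, all neighbors of $d$ get the same \emph{uniform} reward $r_d$. We also consider letting $d$ make unequal offers, as every other node already may. The two versions coincide when $d$ is \emph{single-homed}, that is, has one neighbor.

\paragraph{Our Results}
Let there be $n$ players, the farthest at distance $K$ from $d$. An equilibrium is a subgame-perfect equilibrium, possibly randomized. One always exists.
\begin{enumerate}
\item \emph{Global distribution can be bought on every graph.} Let $d$ be single-homed or make unequal offers. Rewards of $2^{O(n\log(n/\eps))}$ make every equilibrium reach all players with probability at least $1-\eps$, and $n!$ makes every pure equilibrium reach all players (Theorem~\ref{thm:all}). The line needs more than $(n-2)!$ for either guarantee.
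\item \emph{Almost global distribution is cheaper at small depth.} Under the same assumption on $d$, and for fixed $K$ and $\eps$, rewards of $\exp(O(\log^K n))$ make every equilibrium reach at least $(1-\eps)n$ players in expectation (Theorem~\ref{thm:depth}).
\item \emph{A uniform reward can lose a factor $\Theta(K)$.} With a large uniform reward, every equilibrium reaches at least $(1-\eps)n/K$ players in expectation. On some graphs, every large uniform reward admits an equilibrium that reaches only $O(n/K)$ (Theorem~\ref{thm:uniform}).
\item \emph{Short distances do not prevent exponential growth.} On some graphs of depth $6$ with $d$ single-homed, every reward $R$ with $2\le R\le 2^{cn^{1/3}}$ admits an equilibrium that misses $\Omega(n/\log^2R)$ players (Theorem~\ref{thm:exp}).
\end{enumerate}
The lower bounds concern the worst equilibrium. The upper bounds do not require us to solve the game. They rest on a deviation available to any sufficiently rich distributor: it can give its customers rewards of very different magnitudes, so that they cannot seriously compete with each other.

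\paragraph{Related work}
The closest work is~\cite{khoury}, from which we take the game and the factorial growth on the line. That game descends from the query incentive networks of Kleinberg and Raghavan~\cite{kr}, whose reward thresholds, like those of Arcaute et al.~\cite{arcaute}, are for random trees. Babaioff et al.~\cite{balloons} and Chen and Li~\cite{lottery} study propagation under other payment rules. Among models with competing intermediaries, Blume et al.~\cite{blume} treat one layer of traders, and Jiang, Lin and Nguyen~\cite{jiang} treat sequential competition in series-parallel supply chains. We know of no earlier guarantee for all equilibria of the game of~\cite{khoury} on general graphs.

Several of our tools are borrowed. Judging a game by its worst subgame-perfect equilibrium follows Paes Leme, Syrgkanis and Tardos~\cite{pst}. Isolating a unique maximum by random shifts comes from the graph decompositions of Linial and Saks~\cite{ls} and Miller, Peng and Xu~\cite{mpx}. Our lower bounds punish a player by switching between continuation equilibria, as in Beno\^{\i}t and Krishna~\cite{bk}. The switch is a discrete version of the asymmetric equilibria that Baye, Kovenock and de Vries~\cite{bkv} found in Varian's model of sales~\cite{varian}.

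\section{The General Game}\label{sec:game}
A \emph{network} is a connected graph on the advertiser $d$ and $n$ players. Its \emph{depth} $K$ is the largest distance from $d$, and $\Delta$ is its maximum degree.

\paragraph{Assumptions}
We keep the following assumptions of~\cite{khoury}.
\begin{enumerate}
\item The network is fixed and known to all players.
\item Rewards are integers and decrease strictly along a route.
\item A player selects the route with the highest offer, and breaks ties by a fixed priority order on its neighbors.
\item Participation costs one unit, so any positive offer is accepted.
\end{enumerate}
Our upper bounds hold for all priority orders. In the lower bounds the orders are part of the construction.

\paragraph{Strategy Space:}
Player $i$ moves once, at stage $\ell(i)\ge1$, and $\ell(d)=0$. Its neighbors at earlier stages are its \emph{parents} and those at later stages are its \emph{children}. A \emph{leaf} has no children. We count a player among its own ancestors. The \emph{reward} $x_i$ is the largest offer that $i$ receives, and $i$ is \emph{reached} if $x_i\ge1$. Player $i$ offers each child $j$ an integer $r_{ij}$ between $0$ and its \emph{top offer} $\max(x_i-1,0)$. An offer of $0$ withholds the route.

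\paragraph{Utility:}
Let $\delta_i$ be the number of other players whose routes pass through $i$. The \emph{volume} $w_i$ is $\delta_i+1$ if $i$ is reached and $0$ otherwise. An unreached player has utility $0$. A reached player has utility $x_i-1+\pi_i$, where its \emph{profit} is
\begin{equation}\label{eq:profit}
\pi_i=\sum_{j\text{ selects }i}(x_i-r_{ij})\,w_j .
\end{equation}
We call $x_i-r_{ij}$ the \emph{margin} on $j$. Since $x_i$ is known when $i$ moves, $i$ maximizes its expected profit. We write $W$ for the number of reached players.

\subsection{The Multi-Stage Game}
Unless stated otherwise, $\ell(i)$ is the distance from $d$ to $i$, as in~\cite{khoury}. A \emph{general schedule} is any choice of $\ell$ that gives every player a parent. The offers of $d$ are fixed in advance. Players at the same stage move simultaneously, having seen all earlier moves.

An \emph{equilibrium} is a subgame-perfect equilibrium in behavior strategies. It is \emph{pure} if nobody randomizes at any history. The game is finite, so backward induction and Nash's theorem give an equilibrium in every subgame~\cite{ft}.

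\begin{lemma}\label{lem:basic}
Fix an equilibrium and a history at which $i$ moves with $x_i\ge1$. If some possibly randomized action gives $i$ expected profit at least $P$, then under equilibrium play from this history $\E\delta_i\ge P/x_i$.
\end{lemma}
\begin{proof}
In equilibrium $\E\pi_i\ge P$, and $\pi_i\le x_i\delta_i$ by (\ref{eq:profit}).\qed
\end{proof}

Trees are now easy. Let $Q\ge2$ be an integer. A player at stage $K-h$ with reward at least $Q^h$ can offer $Q^{h-1}$ to every child. By induction, its expected volume is at least a fraction $(1-1/Q)^h$ of its subtree. Hence, on a tree, the uniform reward
\begin{equation}\label{eq:tree}
r_d=\lceil nK/\eps\rceil^{K-1}
\end{equation}
gives $\E W\ge n-\eps$ in every equilibrium. The induction fails on other graphs, because two children with equal rewards may share descendants.

\section{Equilibria on General Graphs}
Our first result shows that an advertiser who can break the symmetry among its neighbors can buy global distribution.

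\begin{thm}\label{thm:all}
Fix a network, a general schedule and an integer $Q\ge1$, and let $R=n!\,Q^{n-1}$. The advertiser has offers, each at most $R$, under which
\begin{enumerate}
\item[(a)] every equilibrium has $\E W\ge n-n/Q$, and
\item[(b)] every pure equilibrium has $W=n$.
\end{enumerate}
If $d$ is single-homed, every $r_d\ge R$ has these properties.
\end{thm}
Appendix~\ref{app:all} contains the proof, which orders the magnitudes of the rewards by a depth-first search. Taking $Q=\lceil n/\eps\rceil$ gives $\Pr[W=n]\ge1-\eps$. Taking $Q=1$ gives the bound $n!$ for pure equilibria.

On the line, take the pure equilibrium in which an indifferent player prefers the larger volume. The computation in~\cite[Lemma~1]{khoury} shows that it reaches everyone only if $r_d\ge f(n)$, where $f(1)=1$ and $f(k)-f(k-1)=(k-2)!$. So $n!$ is optimal within a factor $n^2$. For fixed $\eps\in(0,1)$, the worst-case reward for reaching everyone with probability $1-\eps$ in every equilibrium is $2^{\Theta(n\log n)}$.

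If the depth is small and a small fraction of players may be missed, far fewer magnitudes are needed. For $\eps\in(0,1)$ put
\[
\Lambda=\exp\left(\Bigl(\frac{3K}{\eps}\ln\frac{3K\Delta}{\eps}+3\Bigr)^{K}\right).
\]
\begin{thm}\label{thm:depth}
On every network, the advertiser has offers, each at most $\Lambda$, under which every equilibrium has $\E W\ge(1-\eps)n$. If $d$ is single-homed, every $r_d\ge\Lambda$ has this property.
\end{thm}
This is proved in Appendix~\ref{app:depth}.

\subsection{Competition: Uniform Rewards}
The two theorems fail if $d$ must treat several neighbors alike. We determine the loss up to a constant factor.

\begin{thm}\label{thm:uniform}
\textup{(a)} On every network and for every uniform reward $r_d\ge\Lambda$, every equilibrium has $\E W\ge(1-\eps)n/K$.

\textup{(b)} There is an absolute constant $C$ with the following property. For every $K\ge6$ there are arbitrarily large networks of depth $K$ on which every uniform reward $r_d\ge100\cdot2^K$ admits an equilibrium with, surely,
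\[
W\le \frac{C}{C+K-5}\,n .
\]
\end{thm}
The proof is in Appendix~\ref{app:uniform}. In (b), rich players refuse to sell to adjacent leaves that would accept an offer of one unit. The following gadget makes such a refusal credible.

For $m\ge1$ put $N=16(m+3)$. The gadget $H_m$ has $O(m)$ players, listed in Table~\ref{tab:gadget}. The rewards of its three \emph{inputs} $g,p,q$ are given from outside.

\begin{table}[ht]
\centering
\caption{The gadget $H_m$. Parents are in parentheses, highest priority first.}\label{tab:gadget}
\begin{tabular}{c|l}
Stage\ & \ Players\\ \hline
1 & \ $g$, $p$, $q$\\
2 & \ $z_1,z_2,z_3$ $(p,g)$;\quad $q_1,q_2$ $(q,p)$;\quad $g_2$ $(g)$;\quad $m$ \emph{outer} leaves $(g)$\\
3 & \ $z_i'$ $(z_i)$ for $i=1,2,3$;\quad $s$ $(q_1,q_2)$;\quad $g_3$ $(g_2)$\\
4 & \ one leaf $(z_i')$ for each $i$;\quad $48$ leaves $(z_1',z_2',z_3')$;\quad $t$ $(s,z_2')$;\quad $g_4$ $(g_3)$\\
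5 & \ $32N$ leaves $(t)$;\quad $N$ \emph{contested} leaves $(t,g_4)$
\end{tabular}
\end{table}

\begin{lemma}\label{lem:gadget}
Let $48\le x_g\le x_p\le x_q\le2x_g$, and prescribe any feasible offers from $g$ to the outer leaves. The game on $H_m$ has an equilibrium in which $g$ makes exactly these offers. The same strategies remain optimal if the outer leaves have further parents outside $H_m$ that move at the same stage as $g$, whatever those parents offer.
\end{lemma}
The idea is that $z_1,z_2,z_3$ compete for the $48$ shared leaves, and either $z_2$ or $z_3$ may stay out of this competition. If $z_2$ takes part, then $z_2'$ tends to be rich and forces $s$ to pay $t$ well. Then $t$ takes the contested leaves away from the branch of $g$. Since $z_2'$ never wins $t$, this punishment costs $z_2$ nothing. The details are in Appendix~\ref{app:gadget}.

\subsection{Growth of Incentives at Constant Depth}
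By (\ref{eq:tree}), a polynomial reward is enough on trees of fixed depth. Under competition it is not, even when $d$ is single-homed.

\begin{thm}\label{thm:exp}
There is a constant $c>0$ and, for infinitely many $n$, a network of depth $6$ with $n$ players and single-homed $d$, such that the following holds. Every reward $r_d=R$ with $2\le R\le2^{cn^{1/3}}$ admits an equilibrium in which at least $cn/(\log_2R)^2$ players are surely unreached.
\end{thm}
We prove this in Appendix~\ref{app:exp}. With a smaller than exponential reward, many of the customers of $d$'s provider must get comparable offers, and Lemma~\ref{lem:gadget} applies to any three of those. Thus the use of many magnitudes in Theorem~\ref{thm:all} cannot be avoided.

\section{Discussion}
Payments between neighbors can secure global distribution with high probability on any network, with no assumption on how an equilibrium is selected. The form of the first offers matters. On the networks of Theorem~\ref{thm:uniform}(b), suitable unequal offers give this guarantee and arbitrarily large equal offers do not. Short distances alone do not make the guarantee cheap, although by Theorem~\ref{thm:depth} they help an advertiser who can afford to miss a small fraction of the network.

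Our bad equilibria use punishments that depend on the history, and we make no claim about the best equilibrium or about refinements. We also do not treat players who revise their announcements. Two quantitative gaps remain. At constant depth at least $6$, the worst-case reward for the guarantee of Theorem~\ref{thm:all} with fixed $\eps$ lies between $2^{\Omega(n^{1/3})}$ and $2^{O(n\log n)}$. In Theorem~\ref{thm:depth}, we do not know whether $\ln\Lambda$ must grow exponentially with $K$.

\appendix
\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
\begin{proof}
Draw an arc from each parent to each of its children. This digraph is acyclic and every player can be reached from $d$. Run a depth-first search from $d$ and number the players $1,\dots,n$ in order of discovery. Let $S_v$ be the subtree of $v$ in the search tree, and let $v^+=v+|S_v|$. Let $F_v$ be the set of players whose search is finished before $v$ is discovered. By acyclicity, no arc leaves $F_v$. Put $F_d=\emptyset$ and $d^+=n+1$.

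If $j$ is a tree child of $v$, then $F_v\subseteq F_j$ and $j^+\le v^+$. The earlier tree children of $v$ lie in $F_j$, and the later ones have numbers at least $j^+$. Define the strictly decreasing sequence
\[
a_v=(n-v+1)!\,Q^{n-v}\quad(1\le v\le n),\qquad a_{n+1}=0 .
\]
A history at the start of stage $\ell(v)$ is \emph{good for $v$} if $x_v\ge a_v$ and every offer made so far to a player $u\notin F_v\cup\{v\}$ with $\ell(u)\ge\ell(v)$ is at most $a_{v^+}$. The empty history is good for $d$. The \emph{reference action} of $v$ offers $a_j$ to each tree child $j$ and nothing to other children.

\medskip\noindent\textbf{Step 1.} \emph{Suppose that $v$ takes its reference action at a history good for $v$. Whatever the others do, each tree child $j$ selects $v$, and the history at stage $\ell(j)$ is good for $j$.}

Consider the offers made before stage $\ell(j)$ to players $u\notin F_j\cup\{v\}$ with $\ell(u)\ge\ell(v)$, other than the offer of $v$ to $j$. We show by induction on the stage that they are at most $a_{j^+}$. Those made before stage $\ell(v)$ are at most $a_{v^+}\le a_{j^+}$. The positive ones made by $v$ go to later tree children, so they are at most $a_{j^+}$. Any other comes from a player $i\ne v$ with $\ell(v)\le\ell(i)<\ell(j)$. Then $i\ne j$, and $i\notin F_j$ because no arc leaves $F_j$. By induction $x_i\le a_{j^+}$, which bounds the offers of $i$. Since $v$ offers $a_j>a_{j^+}$ to $j$, Step~1 follows.

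\medskip\noindent\textbf{Step 2.} \emph{From a history good for a player $v$, every equilibrium has $\E w_v\ge(1-1/Q)|S_v|$, and every pure equilibrium has $w_v\ge|S_v|$.}

We use induction on $k=|S_v|-1$. If $k=0$, it suffices that $v$ is reached. Let $k\ge1$. Since $k\le n-v$,
\[
\frac{k\,a_{v+1}}{x_v}\le\frac{k}{(n-v+1)Q}<\frac1Q .
\]
By Step~1 and induction, the reference action earns at least $(x_v-a_{v+1})(1-1/Q)k$ in expectation. Lemma~\ref{lem:basic} gives $\E\delta_v\ge(1-1/Q)k-1/Q$, so $\E w_v\ge(1-1/Q)(k+1)$. In a pure equilibrium the reference action earns at least $(x_v-a_{v+1})k$. Hence $\delta_v>k-1/Q\ge k-1$, and $\delta_v\ge k$ because it is an integer.

\medskip
Now let $d$ take its reference action, whose offers are at most $a_1=R$. Its tree children select $d$, so their volumes count disjoint sets of players. Their subtrees have total size $n$, and Step~2 gives (a) and (b). If $d$ is single-homed, any $r_d\ge a_1$ gives a history good for player $1$, and $|S_1|=n$.\qed
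\end{proof}

\section{Proof of Theorem~\ref{thm:depth}}\label{app:depth}
Put $\beta=\eps/(3K)$ and $M=\lceil\beta^{-1}\ln(\Delta/\beta)\rceil$, and define
\[
\Lambda_0=1,\qquad\Lambda_h=\lceil2/\beta\rceil\,\Lambda_{h-1}^{M+1}.
\]
By induction $\ln\Lambda_h\le(M+2)^{h-1}\ln\lceil2/\beta\rceil\le(M+2)^h$ for $h\ge1$. Thus $\Lambda_K\le\Lambda$. Also $(1-3\beta)^K\ge1-\eps$. The first lemma is the random shift argument of~\cite{ls,mpx}.

\begin{lemma}\label{lem:shift}
If $|J|\le\Delta$, there is a random vector $\sigma\in\{0,\dots,M\}^J$ such that, for each nonempty $I\subseteq J$, the maximum of $\sigma$ on $I$ is attained exactly once with probability at least $1-2\beta$.
\end{lemma}
\begin{proof}
In each round, the surviving members of $J$ take turns to toss a coin that eliminates the tosser with probability $\beta$. Let $\sigma_j$ be the number of tosses that $j$ survives. Consider the first moment at which just one member of $I$ is left. With probability $1-\beta$ it survives its next toss, and then it is the unique maximizer on $I$. Truncating all values at $M$ changes the vector with probability at most $\Delta(1-\beta)^M\le\beta$.\qed
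\end{proof}

Let $i$ be a player at stage $K-h$ with $x_i\ge\Lambda_h$, and put $\theta=x_i/\Lambda_h$. Say that $i$ \emph{controls} a descendant $v$, possibly $i$ itself, if all other ancestors of $v$ at stage $K-h$ have rewards at most $\theta$. Say that a descendant $v\ne i$ is \emph{open} for $i$ if all offers by players other than $i$ to the ancestors of $v$ at stage $K-h+1$ are less than $\theta$. The set $O_i$ of open descendants is random, and it is determined by the simultaneous actions of the other players.

\begin{lemma}\label{lem:control}
In every equilibrium, from every history at stage $K-h$ with $x_i\ge\Lambda_h$:
\begin{enumerate}
\item[(a)] $\E\delta_i\ge(1-3\beta)^h\,\E|O_i|$;
\item[(b)] $\E w_i$ is at least $(1-3\beta)^h$ times the number of players that $i$ controls.
\end{enumerate}
\end{lemma}
\begin{proof}
Player $i$ is reached, and every other player that it controls is surely open. So (a) implies (b). For $h=0$ the set $O_i$ is empty. Let $h\ge1$ and assume (b) for $h-1$.

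Let $i$ deviate as follows. It draws $\sigma$ on its children by Lemma~\ref{lem:shift} and offers $\lceil\theta\rceil\Lambda_{h-1}^{1+\sigma_j}$ to child $j$. As $\theta\ge1$, these offers lie between $\theta\Lambda_{h-1}$ and $2\theta\Lambda_{h-1}^{M+1}\le\beta x_i$.

Condition on the actions of the others, and let $v\in O_i$. Let $I$ be the set of children of $i$ that are ancestors of $v$. They all select $i$, and all other ancestors of $v$ at their stage have rewards below $\theta$. If $\sigma$ has a unique maximizer $j$ on $I$, then $j$ controls $v$. So the players who select $i$ control, in expectation, at least $(1-2\beta)\E|O_i|$ players in total. By induction, the deviation earns at least
\[
(1-\beta)x_i\,(1-3\beta)^{h-1}(1-2\beta)\,\E|O_i|\ \ge\ x_i(1-3\beta)^h\,\E|O_i| .
\]
Lemma~\ref{lem:basic} gives (a).\qed
\end{proof}

To prove the theorem, draw $\sigma$ on the neighbors of $d$ and offer $\Lambda_{K-1}^{1+\sigma_j}\le\Lambda_K$ to neighbor $j$. Each player is controlled by a player at stage $1$ with probability at least $1-2\beta$. Fix a value of $\sigma$ for which at least $(1-2\beta)n$ players are so controlled. This choice depends only on the network. By Lemma~\ref{lem:control}(b), every equilibrium has
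\[
\E W\ge(1-3\beta)^{K-1}(1-2\beta)n\ge(1-\eps)n .
\]
If $d$ is single-homed and $r_d\ge\Lambda$, its neighbor controls every player, and the same bound holds.\qed

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}
Here and in the next two appendices we construct equilibria backward. At each stage it is enough to specify the actions, and the continuation equilibria after these actions and after unilateral deviations. All other histories get an arbitrary continuation equilibrium. We begin with the competition among $z_1,z_2,z_3$.

\begin{lemma}\label{lem:switch}
Let $X\ge48$ and $Z=X-1$. Three players choose bids $b_i\in\{0,\dots,Z-1\}$. The highest bid wins, with ties going to the lowest index. Bid $0$ pays $0$ and bid $1$ pays $Z-1$. A bid $b\ge2$ pays $50(Z-b)$ if it wins and $2(Z-b)$ otherwise. There are two Nash equilibria in which all bids are at least $2$: a \emph{friendly} one with $b_2=2$ surely, and a \emph{hostile} one with
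\begin{equation}\label{eq:hostile}
(Z-b)\Pr[b_2\le b]\le X/16\qquad(0\le b\le Z-1).
\end{equation}
\end{lemma}
\begin{proof}
Bids $0$ and $1$ are strictly dominated by $2$. Choose $j\in\{2,3\}$, and fix at $2$ the bid of the player other than $1$ and $j$. Take a Nash equilibrium of the remaining game between $1$ and $j$, with payoffs $U_1,U_j\ge2(Z-2)$. In it, $j$ wins exactly when $b_j>b_1$.

Player $1$ can win surely by copying the largest bid in the support of $j$, so $U_1\ge U_j$. Now compare the smallest bids in the two supports. If that of $j$ is at most that of $1$, it never wins. Otherwise the smallest bid of $1$ never wins. So one of the two payoffs is at most $2(Z-2)$, and hence $U_j=2(Z-2)$. The third player already earns this amount. From any other bid it earns no more than $j$ would. So we have an equilibrium of the three-player game. For $j=3$ it is friendly.

Let $j=2$, and let $\bar b$ be the largest bid in the support of $1$. Then $U_1\le50(Z-\bar b)$. Also $U_2\ge50(Z-\bar b-1)$, by bidding $\bar b+1$ or trivially if $\bar b=Z-1$. Therefore $U_1\le2(Z-2)+50\le3X$. A bid $b\ge2$ gives player $1$ at least $48(Z-b)\Pr[b_2\le b]$, which proves (\ref{eq:hostile}). For $b<2$ the probability is zero.\qed
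\end{proof}

We now prove Lemma~\ref{lem:gadget}. Write $X=x_g$. The \emph{mode} is friendly if $g$ makes the prescribed offers to the outer leaves, and hostile otherwise. The play specified below after stage $1$ depends only on the mode and on the rewards of the non-leaf players of the current stage. The \emph{strongest} parent of a player is the one with the largest reward, ties being decided by priority.

\medskip\noindent\textbf{Leaves.} Consider a leaf that is not outer. If its strongest parent has reward at least $2$, the other parents make their top offers and the strongest makes the least winning offer. Otherwise all offers are $0$. These offers do not affect later play, and they are mutual best responses. This settles stage $4$.

\medskip\noindent\textbf{Stage 3.} We need only histories with $x_s\ge\max(x_{z_2'},X-2)$. Player $z_2'$ makes its top offer to $t$. Restrict $s$ to the offers that win $t$, and let $s$ and $g_3$ play a Nash equilibrium of the resulting finite game. An excluded offer gives $s$ no profit, and $z_2'$ cannot win $t$. So nobody gains by deviating.

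\medskip\noindent\textbf{Stage 2.} We need only histories with $x_{q_1},x_{q_2}\ge x_p-1$. Note that $x_{z_i}\le x_p-1$ always. The weaker parent of $s$ makes its top offer, and the stronger is restricted to offers that win $s$. Even after a unilateral deviation, we then have
\[
x_s\ge x_p-2\ge\max(x_{z_2'},X-2).
\]
So stage $3$ is played as above, and $t$ does not select $z_2'$. The profits of $z_1,z_2,z_3$ therefore depend only on their own three offers.

If all three have reward $X-1$, they face the game of Lemma~\ref{lem:switch}, and they play the equilibrium named by the mode. Otherwise they play any Nash equilibrium of their game. Given this, $g_2$ and the stronger parent of $s$ play a Nash equilibrium of their restricted game. As at stage $3$, the excluded offers earn nothing and the weaker parent cannot win $s$.

\medskip\noindent\textbf{The value of the branch of $g_2$.} Suppose that all $z_i$ have reward $X-1$, and first let the mode be hostile. Let $g$ offer $b\ge1$ to $g_2$. Player $g_4$ wins the contested leaves only if $b-2\ge x_{g_4}>x_t\ge x_{z_2'}-1$, and so only if $x_{z_2'}\le b-1$. By (\ref{eq:hostile}), the expected profit of $g$ from $g_2$ is at most
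\begin{equation}\label{eq:low}
(X-b)\bigl(3+N\Pr[x_{z_2'}\le b-1]\bigr)\le3X+XN/16 .
\end{equation}

Now let the mode be friendly, so that $x_{z_2'}=2$. An offer of $2$ from $s$ gives $w_t\ge32N+1$, and always $w_t\le33N+1$. So every offer $b$ that $s$ uses satisfies $(x_s-b)(33N+1)\ge(x_s-2)(32N+1)$. As $x_s\le2X$ and $X\ge48$, this gives
\[
x_t\le2+X/16<a,\qquad\text{where }a=\lfloor X/8\rfloor .
\]
If $g_3$ has reward $2a$, it can earn at least $aN$ by offering $a$. By Lemma~\ref{lem:basic} its expected volume is at least $N/2$. If $g_2$ has reward $4a$, it can therefore earn at least $aN$ by offering $2a$, so its expected volume is at least $N/4$. Thus, by offering $4a\le X/2$ to $g_2$, player $g$ earns at least $XN/8$.

\medskip\noindent\textbf{Stage 1.} Both $g$ and $p$ offer $X-1$ to each $z_i$. Player $p$ offers $x_p-1$ to $q_1$ and $q_2$, and $q$ is restricted to offers of at least $x_p-1$. Player $g$ makes the prescribed outer offers. The offer of $g$ to $g_2$ and the offers of $q$ form a Nash equilibrium of the restricted game with the friendly continuation. Every unilateral deviation leaves $x_{q_1},x_{q_2}\ge x_p-1$, as required above. We check the three inputs.

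If $q$ makes an excluded offer, raising it to $x_p-1$ changes no reward and does not lower the profit of $q$. So $q$ gains nothing from excluded actions.

Player $p$ cannot win $q_1$ or $q_2$, and its routes never reach $t$. Through the $z_i$ it can serve at most $57$ players, at margin at most $x_p-X+1$. It already serves all $57$ at that margin.

Player $g$ can neither win a $z_i$ nor change its reward. If it keeps the prescribed outer offers, it cannot improve on its equilibrium profit, which is at least $XN/8$. If it changes them, (\ref{eq:low}) bounds its profit by
\[
mX+3X+XN/16=XN/8 .
\]
So no deviation is profitable. We used only that the profit of $g$ from the outer leaves lies in $[0,mX]$ and does not depend on its other offers. This remains true when those leaves have further parents.\qed

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}
\subsection*{Part (a)}
Let $\rho_K=1$ and $\rho_k=\Lambda_{K-k}\,\rho_{k+1}$. Since $\Lambda_h\ge\Lambda_{h-1}^2$, we have $\rho_1\le\Lambda_{K-1}^2\le\Lambda$. Call a player at stage $k$ \emph{rich} if its reward is at least $\rho_k$. All players at stage $1$ are rich. Let $A_k$ be the set of players beyond stage $k$ that have a rich ancestor at stage $k$ and none at stage $k+1$. An unreached player is not rich, so it belongs to some $A_k$ with $1\le k<K$.

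Let $v\in A_k$, and let $i$ be a rich ancestor of $v$ at stage $k$. All offers to the ancestors of $v$ at stage $k+1$ are below $\rho_{k+1}\le x_i/\Lambda_{K-k}$, so $v\in O_i$. Condition on the history at stage $k$ and sum Lemma~\ref{lem:control}(a) over the rich players of that stage. They serve disjoint sets of players, so after averaging over histories we get $\E W\ge(1-\eps)\E|A_k|$. Hence
\[
n\le\E W+\sum_{k=1}^{K-1}\E|A_k|\le\frac{K}{1-\eps}\,\E W .
\]

\subsection*{Part (b)}
\textbf{The network.} Let $T=K-4$ and let $B\ge14T$ be an integer. A \emph{ladder} has two players at each of a run of stages, and both are parents of both players of the next stage. It is divided into two disjoint paths, its \emph{strands}. Each player gives priority to the parent in its own strand. The network consists of:
\begin{itemize}
\item two \emph{main} ladders on stages $1,\dots,T$, and an \emph{auxiliary} ladder on stages $1,\dots,T-1$, whose six first players are the neighbors of $d$;
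\item for each $k<T$, a \emph{block} of $B$ leaves, whose parents are the four main players of stage $k$, with any priorities;
\item a copy of $H_{60B}$ whose inputs are at stage $T$ and are children of both last auxiliary players, with any priorities.
\end{itemize}
Split the outer leaves into four sets of $15B$, one for each main strand. The last player of the strand is a second parent of its set, with lower priority than $g$. The depth is $T+4=K$. There are at most $CB$ players outside the blocks, for an absolute constant $C$. The blocks contain $(K-5)B$ players, so it is enough to find an equilibrium in which no block leaf is reached.

\medskip\noindent\textbf{Passing and bonuses.} A ladder whose two current players have the same reward, at least $2$, \emph{passes} if both make top offers to all their children. Each of the next two players of the ladder then selects its own strand. A deviation by one passing player changes no reward and can only lose it customers. Later play ignores such deviations, so they are never profitable.

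The auxiliary ladder always passes. Each input of the gadget then has reward $r_d-T+1\ge48$, and no main player at stage $T$ has more. By Lemma~\ref{lem:gadget}, we may have $g$ make its top offer to any chosen outer leaves and offer nothing to the rest. A main player at stage $T$ with reward at least $2$ then does best by offering $1$ to its leaves, and it gets exactly those that $g$ leaves free. Thus we can award each main strand a \emph{bonus} of between $0$ and $15B$ leaves, as any function of the history before stage $T$.

\medskip\noindent\textbf{Punishments.} Let $D\ge T$, $2\le k\le T$ and $y\ge8D+T-k$. Suppose that at stage $k$ both players of one main ladder have reward $y$. Call the two players of the other main ladder the \emph{suspects}, and suppose that their rewards are at most $y+D-1$. A suspect is \emph{strong} if its reward is at least $y$, and \emph{weak} otherwise. We claim the following.
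\begin{enumerate}
\item[(i)] If both suspects are weak, some equilibrium of the subgame gives them total volume at most $2T$.
\item[(ii)] If both have rewards at least $T-k+2$, some equilibrium gives each strong suspect volume at most $T+B$, and each weak suspect at most $3T$.
\end{enumerate}
In both cases the ladder with reward $y$ passes at every stage before $T$. For (i), award no bonus. Whatever the suspects' ladder does, it stays strictly poorer than the other, so it wins no block leaf and serves only its own players. Choose its strategies by backward induction, as functions of the stage and the current rewards.

We prove (ii) by downward induction on $k$. For $k=T$, award no bonus. Let $k<T$. By (i), we may assume that some suspect is strong. Both suspects offer $T-k+1$ to both of their ladder children, and nothing to the block. From stage $k+1$ on their ladder passes, and it arrives at stage $T$ with reward $2$. The strand of a strong suspect gets bonus $B$, and that of a weak suspect gets bonus $2T$. This ladder wins no block leaf, so the volumes are as claimed.

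If a suspect deviates at stage $k$, its ladder children have rewards between $T-k+1$ and $y+D-2$. So the hypotheses hold at stage $k+1$ with $y-1$ in place of $y$. We continue with (i) if it applies, and with (ii) otherwise.

A weak deviator with reward $x$ wins no block leaf and leaves both children weak. It earns at most $2T(x-(T-k+1))$, which its bonus already provides. A strong deviator has margin at most $D$ on block leaves and on strong children, and at most $y+D$ on weak children. Since $D\le y/8$ and $B\ge14T$, it earns at most
\[
D\bigl(B+2(T+B)\bigr)+6T(y+D)\le y\Bigl(\frac{3B}8+7T\Bigr)\le\frac{7yB}8 .
\]
By complying it earns at least $(y-T)B\ge7yB/8$. This proves (ii).

\medskip\noindent\textbf{The equilibrium path.} Put $Y_1=r_d$, $D_k=\lfloor Y_k/10\rfloor$ and $Y_{k+1}=Y_k-D_k$. Since $r_d\ge100\cdot2^K\ge100T(10/9)^T$, we have $Y_k\ge100T$ for $k\le T$. Hence $D_k\ge T$, $Y_k\le11D_k$ and $Y_{k+1}\ge8D_k+T$.

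At each stage $k<T$, every main player offers $Y_{k+1}$ to both of its ladder children and nothing to the block. Every strand gets the bonus $15B$. So a main player at stage $k$ earns at least $15BD_k$.

If it deviates, its ladder children have rewards between $Y_{k+1}$ and $Y_k-1$. We continue with (ii) at stage $k+1$, with $y=Y_{k+1}$ and $D=D_k$. The deviator's margin on a ladder child is at most $D_k$, so it earns at most
\[
Y_kB+2D_k(T+B)\le D_k(13B+2T)\le15BD_k .
\]
Thus we have an equilibrium, and it reaches no block leaf.\qed

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
\begin{proof}
The only neighbor of $d$ is a player $o$ with $L$ children. For each ordered triple $(g,p,q)$ of distinct children of $o$, attach a new copy of $H_1$ with these inputs. For each such triple also attach a new \emph{broom} below $g$. This is a player with $48$ children, one of which has one further child, the \emph{tip}. The network has depth $6$ and $n=\Theta(L^3)$ players.

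The profit of a child of $o$ is the sum of its profits in the gadgets and brooms, and its offers in different parts do not constrain one another. Every later player lies in just one part. So, for any offers of $o$, we obtain a continuation equilibrium by choosing an equilibrium of each part separately.

In an equilibrium of a broom with $x_g<48$, the tip is unreached. Indeed, reaching it requires $g$ to offer at least $3$, which earns at most $50(x_g-3)$. An offer of $2$ earns $49(x_g-2)$, which is more. In a gadget with $48\le x_g\le x_p\le x_q\le2x_g$, we use Lemma~\ref{lem:gadget} to choose an equilibrium in which the outer leaf is unreached. In all other parts we choose any equilibrium.

Fix any offers of $o$. Sort its children into classes by reward, using the intervals $[0,48)$ and $[48\cdot2^i,48\cdot2^{i+1})$ for $i\ge0$. All these rewards are below $R$, so the number $\kappa$ of nonempty classes is at most $\log_2R$. Suppose that $6\log_2R\le L$. By convexity, the number of three-element sets that lie within one class is at least
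\[
\frac{\kappa}{6}\cdot\frac L\kappa\Bigl(\frac L\kappa-1\Bigr)\Bigl(\frac L\kappa-2\Bigr)\ge\frac{L^3}{11\kappa^2}\ge\frac{L^3}{11(\log_2R)^2}.
\]
Order each such set by increasing reward. If it lies in the first class, the tip of its broom is unreached. Otherwise the outer leaf of its gadget is unreached. Distinct sets give distinct unreached players.

We have now chosen a continuation with this many unreached players after every action of $o$. Let $o$ play a best response to these continuations. The result is an equilibrium of the whole game. Since $n=\Theta(L^3)$, the theorem follows for a small enough constant $c$.\qed
\end{proof}

\end{document}
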